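# A factor 5/7 approximation algorithm for two-stage stochastic matching in general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong and Schaefer gave a factor $\frac12$ approximation algorithm for the two-stage stochastic maximum-weight matching problem. We give a deterministic polynomial-time algorithm with performance guarantee $\frac57$. It applies to every graph and to any number of scenarios, provided that the scenarios are listed explicitly in the input. The algorithm runs local search on a potential function built from a fractional solution, and uses each local optimum to update that fractional solution. The guarantee exceeds $\frac23$, a ratio that no comparison with the optimal value of the standard linear programming relaxation can surpass.

*Keywords:* Stochastic programming; Approximation algorithms; Matching; Local search

## 1. Introduction

Consider a graph $G=(V,E)$ in which a matching is to be built in two stages. An edge $e$ chosen in the first stage earns $c_e$. One of $r$ scenarios then occurs, scenario $s$ having probability $p_s$, and the matching may be extended by edges that now earn $d^s_e$. All data are nonnegative rationals and are listed explicitly. Writing $\delta(v)$ for the set of edges at $v$, the two-stage stochastic maximum-weight matching problem is

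$$z^*=\max\ \sum_{e\in E}c_ex_e+\sum_{s=1}^r p_s\sum_{e\in E}d^s_ey^s_e \tag{1}$$

subject to

$$\sum_{e\in\delta(v)}x_e+\sum_{e\in\delta(v)}y^s_e\le 1,\qquad v\in V,\ s=1,\dots,r,$$

$$x_e,\ y^s_e\in\{0,1\},\qquad e\in E,\ s=1,\dots,r.$$

Kong and Schaefer (2006) introduced this problem and proved it $\mathcal{NP}$-hard. They obtained the guarantee $\frac12$ by taking the better of two myopic solutions, each of which uses only one stage. Escoffier et al. (2010) strengthened the hardness result and raised the guarantee to $\max\{\frac{r}{2r-1},\frac{\Delta}{2\Delta-1}\}$, where $\Delta$ is the maximum degree. This is the best published guarantee for (1) that we know of. It is at most $\frac23$ when $r,\Delta\ge2$, and it tends to $\frac12$ as both grow. Katriel et al. (2008) studied related two-stage bipartite problems. Feng et al. (2021) and Pollner et al. (2025) considered bipartite graphs in which the two stages compete for the vertices of one side only. For that special case, Pollner et al. obtained the guarantee $2\sqrt2-2$ by scaling down a fractional first-stage solution and applying dependent rounding.

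We give a deterministic polynomial-time algorithm for (1) with guarantee $\frac57$, with no restriction on the graph or on $r$. The algorithm uses a fractional solution to define a potential function, and finds a local optimum of that function. We show that either this local optimum or the second-stage myopic solution is good, or else the local optimum reveals a direction in which the fractional solution moves closer to an optimal integer solution.

Several of our tools come from earlier work. Searching on a function other than the objective is known as non-oblivious local search (Khanna et al., 1998; Filmus and Ward, 2014). Obtaining a separating inequality from a failed rounding attempt is the round-or-cut method (Carr et al., 2000). Our update step and its analysis are those of Zinkevich (2003). The modified edge weights in Lemma 4 resemble the vertex-additive prices of Gravin and Wang (2019), and our giving up of a fraction of the first stage parallels the scaling of Pollner et al. The new ingredients are the exchange inequalities and the potential function that combines them.

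Section 2 proves the exchange inequalities. Section 3 constructs the potential function and bounds the value of its local optima. Section 4 states the algorithm and proves the guarantee, and Section 5 lists open questions.

## 2. Exchange inequalities for two-stage matching

Let $n=|V|$ and $w^s=p_sd^s$. We take $G$ to be simple, since parallel edges can be merged by keeping the largest weight in each stage and scenario. For a vector $a$ and a set $A$ of its indices, $a(A)=\sum_{i\in A}a_i$. For a number $t$, $t^+=\max\{t,0\}$. For an edge $e=uv$, let $\Gamma(e)=\delta(u)\cup\delta(v)$. Thus $e\in\Gamma(e)$, and $g\in\Gamma(e)$ if and only if $e\in\Gamma(g)$.

Let $\nu(h,S)$ be the maximum $h$-weight of a matching in the induced subgraph $G[S]$. Let $S(M)$ be the set of vertices left uncovered by a matching $M$. The value of $M$ as a first-stage decision is

$$\operatorname{val}(M)=c(M)+\sum_{s=1}^r\nu(w^s,S(M)),$$

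and $z^*=\max_M\operatorname{val}(M)$. The two myopic solutions have values $\nu(c,V)$ and $\operatorname{val}(\emptyset)$.

We use the following published results.

- Maximum-weight matchings and maximum-weight perfect matchings can be found in polynomial time. The convex hull of the matchings of $G$ consists of the vectors $a\ge0$ with $a(\delta(v))\le1$ for all $v$ and $a(E[U])\le(|U|-1)/2$ for all odd sets $U$ with $|U|\ge3$, where $E[U]$ is the edge set of $G[U]$ (Edmonds, 1965). In bipartite graphs the odd-set constraints are redundant (see Cook et al., 1998).
- A strictly convex quadratic function with rational coefficients can be minimized exactly over a nonempty rational polyhedron in polynomial time (Kozlov et al., 1980).

**Definition 1.** Matchings $M$ and $M'$ are *adjacent* if $|S(M)\triangle S(M')|\le2$. For a function $\Phi$ on matchings and $\eta\ge0$, a matching $M$ is an *$\eta$-local optimum* if $\Phi(M')\le\Phi(M)+\eta$ for every $M'$ adjacent to $M$.

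The first inequality concerns moves toward another solution. It holds however the vertices that change status are grouped.

**Lemma 1.** *Let $h\in\mathbb R^E_{\ge0}$, let $S,O\subseteq V$, and let $\chi$ be the indicator vector of $S$. For every partition $\mathcal P$ of $S\triangle O$ and every matching $N^*$ in $G[O]$,*

$$\sum_{P\in\mathcal P}\big[\nu(h,S\triangle P)-\nu(h,S)\big]\ \ge\ \sum_{e=uv\in N^*}h_e(\chi_u+\chi_v)-2\nu(h,S).$$

**Proof.** Let $N$ be a maximum $h$-weight matching in $G[S]$. Consider the components of $(V,N\cup N^*)$ that contain an edge. Each such component $C$ is a path or a cycle. For $A\subseteq V$, let $f_C(A)$ be the maximum weight of a matching made of edges of $C$ with both ends in $A$. The components are vertex-disjoint, so $\nu(h,A)\ge\sum_Cf_C(A)$. Equality holds for $A=S$, because $\sum_Cf_C(S)\ge h(N)$. The left side of the lemma is therefore at least

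$$\sum_C\sum_{P\in\mathcal P}\big[f_C(S\triangle P)-f_C(S)\big].$$

Fix $C$. A vertex of $S\triangle O$ is covered by at most one of $N$ and $N^*$, so $C$ contains at most two such vertices. Hence at most two parts of $\mathcal P$ meet $C$. Call their intersections with $V(C)$ $P_1$ and $P_2$, using empty sets if fewer than two parts meet $C$. The inner sum equals

$$f_C(S\triangle P_1)+f_C(S\triangle P_2)-2f_C(S).$$

A vertex of $C$ in $O\cap S$ belongs to both sets $S\triangle P_i$, and a vertex of $C$ in $O\setminus S$ belongs to exactly one. An edge $uv$ of $N^*$ in $C$ thus has both ends in at least $\chi_u+\chi_v$ of these two sets. It follows that

$$f_C(S\triangle P_1)+f_C(S\triangle P_2)\ge\sum_{e=uv\in N^*\cap E(C)}h_e(\chi_u+\chi_v).$$

Summing over $C$ proves the lemma. □

The second inequality concerns the deletion of first-stage edges.

**Definition 2.** An *admissible pair* $(F,\beta)$ consists of a set $F\subseteq E$, a direction for each edge of $F$, and a vector $\beta\in\mathbb R^E$ such that $0<\beta_e\le\frac12$ on $F$, $\beta_e=0$ outside $F$, and the values $\beta_e$ of the edges with any given tail sum to at most 1.

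Whenever we write $e=uv$ for an edge of $F$, the tail is $u$ and the head is $v$.

**Lemma 2.** *Let $h\in\mathbb R^E_{\ge0}$ and let $(F,\beta)$ be admissible. Let $M$ be a matching, let $S=S(M)$ have indicator vector $\chi$, and let $N$ be a maximum $h$-weight matching in $G[S]$. Then*

$$\sum_{ab\in M}\big[\nu(h,S\cup\{a,b\})-\nu(h,S)\big]\ \ge\ \sum_{e=uv\in F}\beta_eh_e\big(\chi_v-|N\cap\Gamma(e)|\big).$$

**Proof.** Let $F'$ be the set of edges whose term on the right is positive. If $e=uv\in F'$, then $h_e>0$, $v\in S$, and $N$ covers neither $u$ nor $v$. The term then equals $\beta_eh_e$. Moreover $u\notin S$, since otherwise $e$ could be added to $N$. So the tail of each edge of $F'$ is covered by exactly one edge of $M$.

Fix $ab\in M$. The edges of $F'$ with tail $a$ or $b$ form a bipartite graph between $\{a,b\}$ and the vertices of $S$ not covered by $N$. In this graph, $\beta$ sums to at most 1 at each tail and to at most $\frac12+\frac12$ at each head. The graph therefore has a matching of weight at least the sum of $\beta_eh_e$ over its edges. This matching can be added to $N$ within $G[S\cup\{a,b\}]$. Summing over $ab\in M$ proves the lemma. □

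### 2.1. Example of a poor local optimum

Local search on $\operatorname{val}$ itself does not improve on $\frac12$. Let $G$ be the path $v_1v_2v_3v_4v_5$, let $r=1$, and let $0<\varepsilon<\frac12$. Give $v_1v_2$ and $v_4v_5$ the first-stage weights $\varepsilon$ and $1-\varepsilon$, and give $v_2v_3$ and $v_3v_4$ second-stage weight 1. All other weights are zero.

The matching $\{v_1v_2\}$ has value $1+\varepsilon$. The only better matching is $\{v_4v_5\}$, with value $2-\varepsilon$, and the two are not adjacent. Both myopic solutions have value 1. Thus a local optimum and both myopic solutions can all be arbitrarily close to $z^*/2$.

## 3. A potential function from a fractional solution

Let $Q$ be the feasible region of the linear programming relaxation of (1). It consists of the vectors $X=(x,y^1,\dots,y^r)\ge0$ with $x(\delta(v))+y^s(\delta(v))\le1$ for all $v$ and $s$. Fix $X\in Q$ and put

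$$q_v=1-x(\delta(v)),\qquad K=\tfrac{121}{32}.$$

We first treat a single scenario and drop the index $s$. Thus $y(\delta(v))\le q_v\le1$ for every $v$.

We will add twelve copies of Lemma 1 to one copy of Lemma 2. Lemma 1 gives less credit to an edge when one of its ends is seldom uncovered, and Lemma 2 recovers part of this loss. The remaining loss is the vector $\xi$ of Lemma 3 below. It will be charged to the second-stage myopic solution.

**Definition 3.** For $e=uv$, let $\xi^0_e=y_e(11-6q_u-6q_v)^+$. A vertex $v$ is *light* if $q_v<\frac14$, and *overloaded* if $\xi^0(\delta(v))>K$. Let $F$ be the set of edges with $y_e>0$ that join a light vertex to an overloaded vertex, each directed toward its overloaded end. Set

$$\beta_e=\frac{y_e}{q_u+y_e}\quad\text{for } e=uv\in F,\qquad \beta_e=0\quad\text{for } e\notin F.$$

A light vertex has $\xi^0(\delta(v))\le11q_v<K$, so it is not overloaded and the directions are well defined. The pair $(F,\beta)$ is admissible, because $y_e\le q_u$ gives $\beta_e\le\frac12$, and $\beta_e\le y_e/q_u$ gives the bound at each tail.

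**Lemma 3.** *There is a vector $\xi$ with $0\le\xi\le12y$ such that $\xi/K$ is a convex combination of matchings and the vector $\zeta=12y-\xi$ satisfies*

$$12y_e(2+12q_u+12q_v)+\beta_e(1+12q_v)\ \ge\ 24\zeta_e+\beta_e\,\zeta(\Gamma(e))\qquad\text{for all } e=uv\in E. \tag{2}$$

**Proof.** Set $\xi_e=\xi^0_e$ for $e\notin F$. To define $\xi$ on $F$, fix an overloaded vertex $v$ and compare $\xi^0_e$ with $y_e(\frac{19}2-6q_v)$ for $e\in\delta(v)$. If $e\in F$, its other end is light, and $\xi_e^0$ is at least this quantity. If $e\notin F$, then $y_e=0$ or the other end is not light, and $\xi^0_e$ is at most this quantity.

Lowering every entry on $F\cap\delta(v)$ to $y_e(\frac{19}2-6q_v)$ would therefore bring the total on $\delta(v)$ down to at most

$$q_v\big(\tfrac{19}2-6q_v\big)\le\tfrac{361}{96}<\tfrac{363}{96}=K.$$

The total before lowering exceeds $K$. So we can choose $\xi$ on $F\cap\delta(v)$ such that

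$$y_e\big(\tfrac{19}2-6q_v\big)\le\xi_e\le\xi^0_e\quad\text{for }e\in F\cap\delta(v),\qquad \xi(\delta(v))=K. \tag{3}$$

Every edge of $F$ has exactly one overloaded end, so the choices at different vertices do not interfere.

We have $0\le\xi\le\xi^0\le12y$ and $\xi(\delta(v))\le K$ for all $v$. Also,

$$(11-6q_u-6q_v)^+\le\big(\tfrac{11}2-6q_u\big)^++\big(\tfrac{11}2-6q_v\big)^+.$$

Hence, for $|U|\ge3$,

$$\xi(E[U])\le\sum_{v\in U}q_v\big(\tfrac{11}2-6q_v\big)^+\le\tfrac{121}{96}|U|=K\frac{|U|}3\le K\frac{|U|-1}2.$$

By Edmonds' theorem, $\xi/K$ is a convex combination of matchings.

It remains to prove (2). Its left side minus its right side equals

$$24\big[\xi_e-y_e(11-6q_u-6q_v)\big]+\beta_e\big[1+12q_v-\zeta(\Gamma(e))\big]. \tag{4}$$

For $e\notin F$ this is nonnegative, since $\xi_e=\xi^0_e$ and $\beta_e=0$.

Let $e=uv\in F$. By (3), the first bracket is at least $y_e(6q_u-\frac32)$, and $\zeta(\delta(v))\le12q_v-K$. Furthermore, $\zeta(\delta(u)\setminus\{e\})\le12(q_u-y_e)$. Since $1+K\ge\frac92$, the second bracket is at least $\frac92-12q_u+12y_e$. Using $y_e=\beta_e(q_u+y_e)$, we find that (4) is at least $\beta_e$ times

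$$(144q_u-36)(q_u+y_e)+\tfrac92-12q_u+12y_e.$$

This expression is affine in $y_e\in[0,q_u]$. It equals $(12q_u-2)^2+\frac12$ at $y_e=0$ and $\frac92(8q_u-1)^2$ at $y_e=q_u$. It is therefore nonnegative. □

The vector $\xi$ is needed only in the analysis. The potential function uses the following modified second-stage weights.

**Lemma 4.** *A vector $h\ge0$ with*

$$24h_g+\sum_{e\in\Gamma(g)}\beta_eh_e\ge13w_g\quad\text{for all }g\in E,\qquad\text{with equality if }h_g>0, \tag{5}$$

*can be computed in polynomial time. It satisfies $h\le w$.*

**Proof.** Over nonnegative vectors $(h_e)_{e\in F}$, minimize the strictly convex quadratic function

$$\frac12\sum_{e\in F}(24-\beta_e)\beta_eh_e^2+\frac12\sum_{v\in V}\Big(\sum_{e\in F\cap\delta(v)}\beta_eh_e\Big)^2-13\sum_{e\in F}\beta_ew_eh_e.$$

Its partial derivative with respect to $h_g$ is

$$\beta_g\Big[24h_g+\sum_{e\in\Gamma(g)}\beta_eh_e-13w_g\Big].$$

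Since $\beta_g>0$, the optimality conditions give (5) for $g\in F$. For $g\notin F$, set $h_g=\frac1{24}\big(13w_g-\sum_{e\in F\cap\Gamma(g)}\beta_eh_e\big)^+$. This gives (5) for $g$ and does not affect the other conditions. Finally, the equality in (5) shows that $24h_g\le13w_g$ whenever $h_g>0$. □

We also attach a reward $\rho_v\ge0$ to leaving $v$ uncovered:

$$13\rho_v=12\sum_{e\in\delta(v)}y_eh_e+\sum_{e\in F\text{ with head }v}\beta_eh_e. \tag{6}$$

Note that $\rho_v\le w(\delta(v))$.

**Lemma 5.** $\displaystyle\sum_{v\in V}\rho_v(1+12q_v)\ge12\,w\cdot y-K\,\nu(w,V).$

**Proof.** We use (6), then (2), then the symmetry of $\Gamma$, and then (5) with $\zeta\ge0$:

$$\begin{aligned}
13\sum_v\rho_v(1+12q_v)&=\sum_{e=uv\in E}h_e\big[12y_e(2+12q_u+12q_v)+\beta_e(1+12q_v)\big]\\
&\ge\sum_{e\in E}h_e\big[24\zeta_e+\beta_e\zeta(\Gamma(e))\big]\\
&=\sum_{g\in E}\zeta_g\Big[24h_g+\sum_{e\in\Gamma(g)}\beta_eh_e\Big]\ \ge\ 13\,w\cdot\zeta.
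\end{aligned}$$

Now $w\cdot\zeta=12\,w\cdot y-w\cdot\xi$, and $w\cdot\xi\le K\nu(w,V)$ by Lemma 3. □

We apply this construction to each pair $(y^s,w^s)$, obtaining $F^s$, $\beta^s$, $h^s$ and $\rho^s$.

**Definition 4.** Let $\pi=\sum_s\rho^s$. The *potential function* of $X$ is

$$\Phi_X(M)=c(M)+\pi(S(M))+\sum_{s=1}^r\nu(h^s,S(M)).$$

For a matching $M$, let $\chi$ be the indicator vector of $S(M)$. The *direction* $\gamma(X,M)$ is the vector, indexed like $X$, whose entries for $e=uv$ are

$$\pi_u+\pi_v\ \text{ in the position of }x_e,\qquad w^s_e-h^s_e(\chi_u+\chi_v)\ \text{ in the position of }y^s_e.$$

**Theorem 1.** *Let $X\in Q$, let $M$ be an $\eta$-local optimum of $\Phi_X$, and let $X^*$ be an optimal solution of (1). Then*

$$12z^*\le13\operatorname{val}(M)+K\operatorname{val}(\emptyset)+12\,\gamma(X,M)\cdot(X^*-X)+7n\eta.$$

**Proof.** Write $X^*=(x^*,y^{*1},\dots,y^{*r})$, and let $M^*$ be the matching with incidence vector $x^*$. Put $S=S(M)$ and $O=S(M^*)$. The indicator vector of $O$ is $o_v=1-x^*(\delta(v))$. For each $s$, let $N^s$ be a maximum $h^s$-weight matching in $G[S]$ that uses only edges with $h^s_e>0$.

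The set $M\triangle M^*$ splits into at most $n/2$ alternating paths and cycles. For each such component $C$, the matching $M\triangle C$ is adjacent to $M$. Its uncovered set is $S\triangle P_C$, where $P_C$ consists of the two ends of $C$ if $C$ is a path and is empty if $C$ is a cycle. The nonempty sets $P_C$ partition $S\triangle O$. Sum the inequalities $\Phi_X(M\triangle C)-\Phi_X(M)\le\eta$, and apply Lemma 1 in each scenario with $N^*$ the matching given by $y^{*s}$. This gives

$$c\cdot x^*-c(M)+\pi(O)-\pi(S)+\sum_s\Big[\sum_{e=uv\in E}h^s_ey^{*s}_e(\chi_u+\chi_v)-2h^s(N^s)\Big]\le\frac{n\eta}2. \tag{7}$$

Deleting one edge of $M$ also gives an adjacent matching. Summing over these at most $n/2$ deletions and applying Lemma 2 gives

$$-c(M)+\pi(V)-\pi(S)+\sum_s\Big[\sum_{e=uv\in F^s}\beta^s_eh^s_e\chi_v-\sum_{g\in N^s}\sum_{e\in\Gamma(g)}\beta^s_eh^s_e\Big]\le\frac{n\eta}2. \tag{8}$$

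We add twelve times (7) to (8) and use two identities. By the equality in (5),

$$24h^s(N^s)+\sum_{g\in N^s}\sum_{e\in\Gamma(g)}\beta^s_eh^s_e=13w^s(N^s).$$

By (6),

$$13\pi(S)=\sum_s\Big[12\sum_{e=uv\in E}h^s_ey^s_e(\chi_u+\chi_v)+\sum_{e=uv\in F^s}\beta^s_eh^s_e\chi_v\Big].$$

Since $c(M)+\sum_sw^s(N^s)\le\operatorname{val}(M)$, we obtain

$$12\,c\cdot x^*+\sum_v\pi_v(1+12o_v)+12\sum_s\sum_{e=uv\in E}h^s_e(\chi_u+\chi_v)(y^{*s}_e-y^s_e)\le13\operatorname{val}(M)+7n\eta. \tag{9}$$

Next, $o_v=q_v-\sum_{e\in\delta(v)}(x_e^*-x_e)$. Summing Lemma 5 over the scenarios therefore yields

$$\sum_v\pi_v(1+12o_v)\ge12\sum_sw^s\cdot y^s-K\operatorname{val}(\emptyset)-12\sum_{e=uv\in E}(\pi_u+\pi_v)(x^*_e-x_e).$$

Substitute this into (9), and write $w^s\cdot y^s=w^s\cdot y^{*s}-w^s\cdot(y^{*s}-y^s)$. As $c\cdot x^*+\sum_sw^s\cdot y^{*s}=z^*$, the theorem follows. □

## 4. A factor 5/7 approximation algorithm

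If the inner product in Theorem 1 is small, then $M$ or the empty matching has value at least about $\frac{12}{13+K}z^*$. If it is large, a short step along $\gamma(X,M)$ brings $X$ closer to $X^*$. The step can be taken without knowing $X^*$, and the distance to $X^*$ cannot keep falling. The algorithm therefore takes a fixed number of steps and keeps the best matching it meets.

If both myopic values are zero, then $z^*=0$ and there is nothing to do. Otherwise $n\ge2$, and we scale all weights so that $\max\{\nu(c,V),\operatorname{val}(\emptyset)\}=1$. In particular, $z^*\ge1$. Let $D=(r+1)|E|$ be the number of variables in (1), and let $L=4000n^2D$.

**Algorithm 1**

INPUT: An instance of (1), scaled as above.

Set $X_1=0$. For $k=1,\dots,L^2$:

1. Construct $\Phi_{X_k}$ as in Section 3.
2. Start from the empty matching. While some adjacent matching increases $\Phi_{X_k}$ by more than $1/L$, move to it. Let $M_k$ be the final matching, and let $\gamma_k=\gamma(X_k,M_k)$.
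3. Let $X'_{k+1}$ be the Euclidean projection of $X_k+\gamma_k/L$ onto $Q$. Obtain $X_{k+1}$ by rounding each entry of $X'_{k+1}$ down to a multiple of $1/L^2$.

OUTPUT: A matching of largest value $\hat z$ among $\emptyset,M_1,\dots,M_{L^2}$, together with an optimal second-stage matching for each scenario.

**Theorem 2.** *For every graph, with nonnegative rational weights and explicitly listed scenarios, Algorithm 1 runs in deterministic polynomial time and returns a feasible solution of (1) of value $\hat z\ge\frac57z^*$.*

**Proof.** The output is feasible by construction. The set $Q$ lies in $[0,1]^D$ and is closed under rounding entries down, so every $X_k$ belongs to $Q$.

We first bound $\gamma_k$. For every edge $e$ we have $\sum_sw^s_e\le\operatorname{val}(\emptyset)\le1$. Hence

$$0\le\pi_v\le\sum_sw^s(\delta(v))\le n.$$

Since $0\le h^s\le w^s$, each entry $w^s_e-h^s_e(\chi_u+\chi_v)$ lies in $[-1,1]$. Therefore $\|\gamma_k\|^2\le4n^2D$.

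Let $X^*$ be an optimal solution of (1). Projection onto the convex set $Q$ does not increase the distance to $X^*\in Q$. Rounding changes each squared coordinate difference by at most $2/L^2$. Thus

$$\|X_{k+1}-X^*\|^2\le\|X_k-X^*\|^2-\frac2L\,\gamma_k\cdot(X^*-X_k)+\frac{4n^2D+2D}{L^2}.$$

Sum over $k=1,\dots,L^2$ and use $\|X_1-X^*\|^2\le D$. This gives

$$\frac1{L^2}\sum_{k=1}^{L^2}\gamma_k\cdot(X^*-X_k)\le\frac{4n^2D+3D}{2L}\le\frac{3n^2D}L.$$

So for some $k$ we have $\gamma_k\cdot(X^*-X_k)\le3n^2D/L$. For this $k$, Theorem 1 with $\eta=1/L$ yields

$$12z^*\le(13+K)\hat z+\frac{36n^2D+7n}L\le\frac{537}{32}\hat z+\frac1{100}.$$

Since $z^*\ge1$,

$$\hat z\ge\frac{1199}{100}\cdot\frac{32}{537}\,z^*=\frac{38368}{53700}\,z^*\ge\frac57z^*.$$

It remains to bound the running time. There are $L^2$ iterations. Each $X_k$ has entries that are multiples of $1/L^2$ in $[0,1]$, so the encoding length does not grow from one iteration to the next. Steps 1 and 3 require rational arithmetic and at most $r+1$ strictly convex quadratic programs.

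In Step 2 we have $0\le\Phi_{X_k}\le n^2+2$, so there are at most $(n^2+2)L$ moves. To find a best move from $M$, enumerate the $O(n^2)$ sets $S'$ with $|S'\triangle S(M)|\le2$. Among the matchings with uncovered set $S'$, only the term $c(\cdot)$ of the potential varies. The best of them is a maximum $c$-weight perfect matching of $G[V\setminus S']$, if one exists. Evaluating its potential takes $r$ further matching computations. Hence every step runs in polynomial time. □

For $0<\varepsilon<1$, the same proof with $L=\lceil40n^2D/\varepsilon\rceil$ gives the guarantee $\frac{128}{179}-\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

### 4.1. An example for the linear programming relaxation

Although Algorithm 1 works with points of $Q$, its guarantee cannot be obtained by comparison with the optimal value over $Q$. Let $G$ be a triangle with unit first-stage weights and zero second-stage weights. Then $z^*=1$, while setting $x_e=\frac12$ on each edge gives a point of $Q$ of value $\frac32$. No feasible solution attains more than $\frac23$ of the relaxation value.

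Theorem 1 avoids this obstacle because it compares $M$ directly with the integer solution $X^*$. Integrality is used in (7), where a single decomposition of $M\triangle M^*$ serves all scenarios.

## 5. Conclusions

Two-stage stochastic maximum-weight matching with explicitly listed scenarios can be approximated within $\frac57$ in every graph. We do not know whether the analysis of Algorithm 1 is tight, and the best ratio attainable in polynomial time remains open. The constant $K$ comes from the odd-set constraints on three vertices in Lemma 3, so a sharper treatment of triangles is a natural place to look for an improvement. The polynomial bounding the running time is large, and we have not tested the algorithm computationally. A faster algorithm with the same guarantee would be of interest.
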